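\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}

\title{An Exact Algorithm and an Efficient Approximation Scheme\\ for Target Tracking with Collinear Cameras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We are given $2n$ cameras on a line and $n$ targets off the line, and must assign disjoint camera pairs to the targets. Gibson, Kanade, Krohn and Varadarajan gave quasi-polynomial time approximation schemes for maximizing the sum of tracking angles and for minimizing the sum of aspect ratios. We solve the first problem exactly in polynomial time. For the second we give a deterministic $(1+\eps)$-approximation that uses $2^{O(\eps^{-1/2}\log^2(1/\eps))}n^6$ arithmetic operations. We also prove that the second problem is strongly NP-hard, and that the exponent $1/2$ cannot be lowered unless 3SAT with $m$ clauses can be decided in time $2^{O(m^\gamma)}$ for some $\gamma<1$.
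\end{abstract}

\section{Introduction}

One camera reveals the direction of a target, and two cameras reveal its position. The accuracy of this position depends on the triangle formed by the target and the two cameras. When several targets compete for the same cameras, we must decide which pair watches which target. This is the \emph{Focus of Attention} problem of Isler et al.~\cite{ikst05}. As in \cite{ikst05,gmsvw08,gkkv09}, we study it for cameras that lie on a line.

Two measures of quality have been used in this setting. The \emph{aspect ratio} is the distance of the target from the line, called its depth, divided by the distance between its two cameras, called the baseline. Small ratios are desirable. The \emph{tracking angle} is the angle that the two cameras subtend at the target. For distant targets, large angles are desirable. The resulting problems are as follows.

\medskip
\noindent
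INPUT: Distinct points $c_1,\dots,c_{2n}$ (cameras) on a horizontal line $l$, and points $t_1,\dots,t_n$ (targets) in the plane off $l$, all with rational coordinates.\\
FEASIBLE SOLUTION: An \emph{assignment}, that is, a partition of the input into $n$ triples of one target and two cameras.\\
MEASURE: The tracking angle or the aspect ratio of each triple.\\
GOAL: Maximize the total tracking angle (MAXSUMOFANGLES), or minimize the total aspect ratio (MINSUMOFRATIOS).

\paragraph{Related Work.}
Isler et al.~\cite{ikst05} gave a $2$-approximation for MINSUMOFRATIOS, and a PTAS for equally spaced cameras. Gfeller et al.~\cite{gmsvw08} obtained the same two results for MAXSUMOFANGLES when no tracking angle exceeds $90^\circ$. They also proved NP-hardness for a different objective, the deviation of the angles from $90^\circ$.

The closest earlier work is by Gibson, Kanade, Krohn and Varadarajan~\cite{gkkv09}, who gave quasi-polynomial time approximation schemes for arbitrarily spaced cameras. Their scheme for MAXSUMOFANGLES takes time $n^{O(\eps^{-4}\log^2(n/\eps))}$ and assumes that all angles are at most $90^\circ$. Their scheme for MINSUMOFRATIOS takes time $n^{O(\eps^{-2}\log^3 n)}$. Both divide the line into geometrically growing buckets and guess how many camera pairs join each two buckets. We know of no later improvement for either problem.

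A running time exponential in roughly $\eps^{-1/2}$ has appeared before in scheduling. Chen, Tao and Verschae~\cite{ctv22} obtained one for $\ell_q$-norm load balancing on identical machines, together with a nearly matching conditional lower bound that uses progression-free sets. Their work is our precedent for rounding a smooth objective with precision only $\sqrt\eps$.

\paragraph{Our Contribution and Techniques.}
We improve both theorems of \cite{gkkv09}, and show that the two problems differ in complexity unless P${}={}$NP.

\begin{enumerate}
\item MAXSUMOFANGLES can be solved \emph{exactly} in polynomial time, with no restriction on the angles (Theorem~\ref{thm:angles}).
\item MINSUMOFRATIOS has a deterministic $(1+\eps)$-approximation that uses
\[2^{O(\eps^{-1/2}\log^2(1/\eps))}\,n^6\]
arithmetic operations (Theorem~\ref{thm:ratios}). The exponent of $n$ does not depend on $\eps$.
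\item MINSUMOFRATIOS is strongly NP-hard and has no FPTAS unless P${}={}$NP. Replacing $\eps^{-1/2}$ above by $\eps^{-1/2+\eta}$, for a constant $\eta>0$, would give an algorithm for 3SAT with $m$ clauses that runs in time $2^{O(m^\gamma)}$ for some $\gamma<1$ (Theorem~\ref{thm:hard}).
\end{enumerate}

The last consequence is much stronger than a $2^{o(m)}$ algorithm, so the lower bound does not need the Exponential Time Hypothesis. Compare the use of ``weak ETH'' in \cite{b26}.

The first result rests on a short observation. A tracking angle is a difference of two viewing directions, so the left and right cameras can be assigned independently.

The second result is the main technical one. An aspect ratio does not separate in this way, and both the depths and the baselines may range over arbitrarily many scales. We prove that in an optimal solution the marginal value of a camera, suitably normalized, is monotone in its position. This lets us cut the cameras and targets into cells of relative width about $\sqrt\eps$ so that permuting the members of each cell changes the cost only by a factor $1+O(\eps)$: the first-order errors cancel. Each target interacts significantly with only $O(\eps^{-1/2}\log(1/\eps))$ cells. After grouping the triples into bundles, we can find a good solution as a shortest path.

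The third result encodes satisfiability as a numerical matching problem with integers of nearly linear magnitude. The encoding combines Bene\v{s} routing~\cite{b65} with the sum-of-squares device of Behrend~\cite{b46}.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelims} fixes notation and recalls two known facts. Sections~\ref{sec:angles} and~\ref{sec:ratios} give the two algorithms. Section~\ref{sec:hard} derives the lower bounds from a lemma that is proved in the appendix.

\section{Preliminaries and Notation}
\label{sec:prelims}

We take $l$ to be the $x$-axis, identify each camera with its coordinate, and assume $c_1<\dots<c_{2n}$. The origin is the midpoint of $c_n$ and $c_{n+1}$. The first $n$ cameras are the \emph{left} cameras and the others are the \emph{right} cameras. The \emph{distance} of a camera means its distance from the origin. We denote the left distances by $a_1>\dots>a_n>0$ and the right distances by $b_1>\dots>b_n>0$.

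Reflecting a target in $l$ changes neither measure, so we write $t_k=(\xi_k,Z_k)$ with $Z_1\ge\dots\ge Z_n>0$. The optimal value is denoted by $\OPT$. Two positive numbers are \emph{within a factor} $F$ if their ratio lies in $[1/F,F]$.

An assignment is \emph{split} if every target has one left and one right camera. The next two facts are known, and we include their short proofs.

\begin{lemma}[\cite{ikst05,gmsvw08}]
\label{lem:split}
Each of the two problems has an optimal assignment that is split.
\end{lemma}

\begin{proof}
If an assignment is not split, one target has two left cameras $c<c'$ and another has two right cameras $d<d'$. Give $c,d$ to the first and $c',d'$ to the second. For both targets, the new segment between the cameras contains the old one, so neither measure gets worse. Repeat until the assignment is split.
\end{proof}

\begin{lemma}[\cite{ikst05}]
\label{lem:sorted}
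MINSUMOFRATIOS has an optimal split assignment in which the baselines $B_k$ of the targets $t_k$ satisfy $B_1\ge\dots\ge B_n$.
\end{lemma}

\begin{proof}
Keep the camera pairs of an optimal split assignment. By the rearrangement inequality, $\sum_k Z_k/B_k$ is smallest when the pairs are handed out in this order.
\end{proof}

For MINSUMOFRATIOS we also use \emph{partial assignments}. Here each target receives a left camera, a right camera, or one of each, and no camera is used twice. The cost of a target is its depth divided by the sum of the distances of its cameras. On each side, the number of unused cameras equals the number of targets that lack a camera from that side. Hence a partial assignment can be completed to a split assignment, and this does not increase its cost.

\section{Maximizing the Sum of Angles}
\label{sec:angles}

For a target $t_k$ and a camera $c$, let
\[\phi_k(c)=\arctan\frac{c-\xi_k}{Z_k}.\]
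This is the signed angle at $t_k$ between the downward vertical and the ray to $c$. The tracking angle of cameras $c<c'$ at $t_k$ is therefore $\phi_k(c')-\phi_k(c)$.

\paragraph{The Algorithm.}
Give the pair $(t_k,c)$ the weight $\phi_k(c)$. Compute a minimum-weight perfect matching between the targets and the left cameras, and a maximum-weight perfect matching between the targets and the right cameras. Assign to each target its two partners.

\paragraph{Running Time.}
Each matching takes $O(n^3)$ additions and comparisons~\cite{law}. The weights are irrational in general, so we check that polynomially many bits suffice. Scale the input so that all coordinates are integers of absolute value at most $H$. Then $\phi_k(c)$ is the argument of the nonzero Gaussian integer $Z_k+\mathrm{i}(c-\xi_k)$, whose modulus is at most $3H$.

Let $\Delta$ be the difference between the weights of two perfect matchings on the same side. Multiply the Gaussian integers of the first matching and the conjugates of those of the second. The product is a Gaussian integer $\zeta$ with $e^{\mathrm{i}\Delta}=\zeta/|\zeta|$ and $|\zeta|\le(3H)^{2n}$. If $0<|\Delta|<\pi$, then the imaginary part of $\zeta$ is a nonzero integer, and so
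\[|\Delta|\ge|\sin\Delta|\ge(3H)^{-2n}.\]
Thus distinct matching weights differ by at least $(3H)^{-2n}$.

Replace every weight by a dyadic rational with error at most $(3H)^{-2n}/(3n)$. A matching that is optimal for the new weights is then optimal for the true ones. The new weights need $O(n\log(3H))$ bits and can be computed in polynomial time~\cite{brent}.

\paragraph{Correctness.}
A split assignment is exactly a pair of bijections, $L$ from the targets to the left cameras and $R$ from the targets to the right cameras. Its value is
\[\sum_k\phi_k(R(t_k))-\sum_k\phi_k(L(t_k)).\]
The algorithm maximizes the first sum and minimizes the second, so it finds a best split assignment. By Lemma~\ref{lem:split}, this assignment is optimal.

\begin{theorem}
\label{thm:angles}
MAXSUMOFANGLES can be solved exactly in polynomial time, by two weighted bipartite matching computations on $n+n$ vertices. No bound on the tracking angles is required.
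\end{theorem}

\section{Minimizing the Sum of Ratios}
\label{sec:ratios}

Let $0<\eps\le1/2$ and $\delta=1/\lceil5/\sqrt\eps\,\rceil$. Let $W$ be the least integer with $(1+\delta)^W\ge\delta^{-6}$, and put
\[Q=(1+\delta)^W,\qquad K=\lceil108\,W^4Q^{12}/\delta^2\rceil.\]
Then $Q\le2\delta^{-6}$, $W=O(\eps^{-1/2}\log(1/\eps))$ and $\log K=O(\log(1/\eps))$.

The algorithm serves the targets in the order $t_1,\dots,t_n$, several at a time. It remembers exactly which cameras have been used, but allows only sets of a special form. An \emph{interval} is a possibly empty set $(i,j]=\{i+1,\dots,j\}$, and its \emph{endpoints} are $i$ and $j$. A \emph{grid} is a set
\[\{0\}\cup\bigl\{\,o+ug+u'g'+u''g''\ :\ o\in\{p,p'\},\ \ u,u',u''\in\{0,\dots,K\}\,\bigr\},\]
where $p,p'\in\{0,\dots,n\}$ and $g,g',g''\in\{1,2,4,\dots\}$ are at most $n$. A \emph{move} is a pair $(S,I)$ of disjoint subsets of $\{1,\dots,n\}$ such that $I$ is an interval, $S$ is a union of at most $2W+2$ intervals, and the endpoints of all these intervals lie in one grid. Here $S$ represents the cameras already used on one side, and $I$ those used next.

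\paragraph{The Algorithm.}
\begin{enumerate}
\item Enumerate all $k\ge0$ and all pairs of moves $(S,I)$, $(S',J)$ such that $m=\max(|I|,|J|)$ satisfies $1\le m\le n-k$ and $|I|,|J|\in\{0,m\}$. For each of them create an arc
\[(k,S,S')\longrightarrow(k+m,\ S\cup I,\ S'\cup J).\]
\item Give this arc the weight $\sum_{r=1}^m Z_{k+r}/(a_{I(r)}+b_{J(r)})$. Here $I(r)$ and $J(r)$ are the $r$th smallest elements of $I$ and $J$, and an empty interval contributes $0$ to the denominator.
\item Find a shortest path from $(0,\emptyset,\emptyset)$ to a vertex whose first component is $n$.
\item The path describes a partial assignment whose cost is the weight of the path. Complete it and return the result.
\end{enumerate}

\paragraph{Running Time.}
There are $O(n^2\log^3n)$ grids. Each has at most $G=2(K+1)^3+1$ points and gives at most $G^{4W+6}$ moves. The graph is acyclic and has at most $2^{O(W\log K)}n^5\log^6n$ arcs.

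We tabulate the $O(n^3)$ sums $\sum_{r\ge0}Z_{k+r}/(a_{i+r}+b_{j+r})$, each continued while all indices are at most $n$, and the corresponding sums with one camera omitted. This takes constant time per entry, and every arc weight is an entry or a difference of two entries. We store sets by their maximal intervals and identify equal vertices by sorting. In total we use $2^{O(W\log K)}n^6$ arithmetic operations, on rationals of polynomial length.

\paragraph{Approximation Ratio.}
We show that the graph has a path of weight at most $(1+17\delta^2)\OPT$. Everything that follows is part of the analysis only.

Fix an optimal assignment as in Lemma~\ref{lem:sorted}. Let triple $k$ consist of $t_k$ and cameras at distances $\ell_k$ (left) and $r_k$ (right). Put
\[B_k=\ell_k+r_k,\qquad \kappa_k=Z_k/B_k,\qquad \lambda_k=Z_k/B_k^2.\]
Thus $\OPT=\sum_k\kappa_k$, and $\lambda_k$ is the rate at which the cost of the triple falls as its baseline grows.

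We call cameras and targets \emph{items}. They form three \emph{lists}: the left cameras by decreasing distance, the right cameras by decreasing distance, and $t_1,\dots,t_n$. For an item $i$ of triple $k$, let $\lambda(i)=\lambda_k$ and $\kappa(i)=\kappa_k$. Let $x(i)$ be $\ell_k$, $r_k$ or $B_k$, according to whether $i$ is the left camera, the right camera or the target. The \emph{key} of $i$ is $\lambda(i)x(i)^3$. Note that for a target, $\lambda(i)x(i)^2$ is its depth.

\begin{lemma}
\label{lem:mono}
Along each list, both $x(i)$ and $\lambda(i)x(i)^2$ are non-increasing, and hence so is the key. If two items of one list have keys within a factor $F$, then their values of $x$ are within a factor $F$, as are their values of $\lambda x^2$, and their values of $\lambda$ are within a factor $F^2$.
\end{lemma}

\begin{proof}
For targets the two quantities are $B_k$ and $Z_k$, which are non-increasing. For left cameras, suppose that $\ell_j<\ell_k$. Exchanging the two cameras does not decrease the cost, so
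\[\frac{Z_j}{B_j}-\frac{Z_j}{\ell_k+r_j}\le\frac{Z_k}{\ell_j+r_k}-\frac{Z_k}{B_k}.\]
Dividing by $\ell_k-\ell_j$ gives
\[\frac{Z_j}{B_j(\ell_k+r_j)}\le\frac{Z_k}{B_k(\ell_j+r_k)}.\]
Since $\ell_k+r_j\le(\ell_k/\ell_j)B_j$ and $\ell_j+r_k\ge(\ell_j/\ell_k)B_k$, we obtain $\lambda_j\ell_j^2\le\lambda_k\ell_k^2$. Right cameras are symmetric.

Now take two items of one list. Let $\alpha\ge1$ be the ratio of the earlier value of $x$ to the later one, and let $\beta\ge1$ be the same ratio for $\lambda x^2$. The keys have ratio $\alpha\beta\le F$, so $\alpha,\beta\le F$. The values of $\lambda$ have ratio $\beta/\alpha^2\in[F^{-2},F]$.
\end{proof}

\paragraph{Fixing the cells.}
\emph{Cell} $j$ of a list consists of its items with keys in $[(1+\delta)^j,(1+\delta)^{j+1})$. An item has \emph{level} $h$ if its key is in $[Q^h,Q^{h+1})$. Thus each level of a list consists of $W$ cells, some perhaps empty, and each cell is a consecutive part of the list. The level of a triple is the level of its target.

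The key of a camera $i$ in triple $k$ is $(x(i)/B_k)^3<1$ times the key of the target. If the triple has level $h$, we call the camera \emph{active} if its level is $h$ or $h-1$, and \emph{idle} otherwise. All targets are active. Comparing the keys gives
\begin{equation}
\label{eq:idle}
x(i)<Q^{-1/3}B_k\le\delta^2B_k\ \text{ if $i$ is idle},\qquad
B_k/Q\le x(i)\le B_k\ \text{ if $i$ is active}.
\end{equation}
In particular, the farther camera of each triple is active; ties are broken arbitrarily. Since $\kappa(i)=\lambda(i)\cdot x(i)\cdot(B_k/x(i))$, Lemma~\ref{lem:mono} and \eqref{eq:idle} imply
\begin{equation}
\label{eq:comparable}
\kappa(i)\le Q^4\kappa(i')\quad\text{for active items $i,i'$ of the same list and level.}
\end{equation}

\paragraph{Fixing the bundles.}
The \emph{type} of a triple records the cell of its target and, on each side, either the cell of its active camera or the fact that the camera is idle. The triples of one level have at most $W(2W+1)^2\le9W^3$ types.

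Let $m_h$ be the number of triples of level $h$, and let $g_h$ be the least number in $\{1,2,4,\dots\}$ that is at least $m_h/K$. Then $g_h\le n$ and $g_h-1\le2m_h/K$. From the triples of each type of level $h$, form as many disjoint \emph{bundles} of exactly $g_h$ triples as possible. The remaining triples are \emph{leftover}.

Level $h$ has at most $K$ bundles and at most $18W^3m_h/K$ leftover triples. By \eqref{eq:comparable}, each of these triples costs at most $Q^4$ times the average cost in its level. Hence
\begin{equation}
\label{eq:leftover}
\sum_{k\text{ leftover}}\kappa_k\le\frac{18W^3Q^4}{K}\,\OPT.
\end{equation}

We \emph{keep} the active items of each bundled triple, and the target and the farther camera of each leftover triple. All kept items are active.

A \emph{shuffle} is a permutation $\pi$ of the kept items that maps each list to itself and changes the level of each item by at most one. Replacing the kept items of every triple by their images, and deleting its other items, gives a partial assignment. We denote its cost by $\cost(\pi)$. A kept item $i$ is \emph{displaced} if $i$ and $\pi(i)$ are in different cells. A triple is \emph{exceptional} if it is leftover or contains a displaced item.

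\begin{lemma}
\label{lem:second}
Every shuffle $\pi$ satisfies
\[\cost(\pi)\le(1+16\delta^2)\OPT+2Q^4\sum_{k\text{ exceptional}}\kappa_k.\]
\end{lemma}

\begin{proof}
In each cell, $\pi$ maps the kept items that are not displaced injectively to kept items of that cell. Extend these injections to a permutation $\pi'$ of the kept items that preserves every cell.

For each triple $k$, let $Z'_k$ be the depth of $\pi'(t_k)$, and put
\[z_k=\frac{Z'_k-Z_k}{Z_k},\qquad u_k=\frac1{B_k}\sum_i\bigl(x(\pi'(i))-x(i)\bigr),\]
where $i$ ranges over the kept cameras of the triple. Lemma~\ref{lem:mono} gives $|z_k|\le\delta$ and $|x(\pi'(i))-x(i)|\le\delta x(i)$, and so $|u_k|\le\delta$.

We first show that these first-order changes nearly cancel. We have
\[\sum_k\kappa_ku_k=\sum_{i\text{ a kept camera}}\lambda(i)\bigl(x(\pi'(i))-x(i)\bigr).\]
In each cell the differences $x(\pi'(i))-x(i)$ sum to zero. We may therefore subtract from every coefficient $\lambda(i)$ the least value of $\lambda$ in its cell. By Lemma~\ref{lem:mono}, the new coefficient lies between $0$ and $(1-(1+\delta)^{-2})\lambda(i)\le2\delta\lambda(i)$. It follows that
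\[\Bigl|\sum_k\kappa_ku_k\Bigr|\le2\delta^2\sum_k\lambda_k(\ell_k+r_k)=2\delta^2\OPT.\]
Similarly, $\sum_k\kappa_kz_k=\sum_k(Z'_k-Z_k)/B_k$, and the differences $Z'_k-Z_k$ sum to zero in each cell of targets. Subtracting the least coefficient in the cell from $1/B_k$ leaves a coefficient between $0$ and $\delta/B_k$. Hence $|\sum_k\kappa_kz_k|\le\delta^2\OPT$. Together these bounds give
\begin{equation}
\label{eq:cancel}
\sum_k\kappa_k(1+z_k-u_k+13\delta^2)\le(1+16\delta^2)\OPT,
\end{equation}
and every term on the left is positive.

Suppose that triple $k$ is not exceptional. Then $\pi$ and $\pi'$ agree on its kept items, and the only item that it can lose is one idle camera. Put $v=u_k-\delta^2$, so that $|v|\le2\delta\le1/2$. By \eqref{eq:idle}, the new distances of the triple sum to at least $B_k(1+v)$. Its new cost is at most
\[\kappa_k\frac{1+z_k}{1+v}=\kappa_k\Bigl(1+z_k-v-\frac{v(z_k-v)}{1+v}\Bigr)\le\kappa_k(1+z_k-u_k+13\delta^2).\]

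Suppose instead that triple $k$ is exceptional. The shuffle changes each key by a factor of at most $Q^2$. By Lemma~\ref{lem:mono}, the new depth is at most $Q^2Z_k$, and the image of the farther camera has distance at least $B_k/(2Q^2)$. The new cost is thus at most $2Q^4\kappa_k$. Summing over all triples and using \eqref{eq:cancel} proves the lemma.
\end{proof}

\paragraph{Fixing the shuffle.}
We arrange the triples in a sequence of \emph{groups}, taking the levels in decreasing order. Within a level, the bundles come first, in decreasing order of the cell of their targets, and each is a group. Next comes the group of leftover triples that keep a left camera, and then the group of those that keep a right camera. Empty groups are omitted, and the order within a group is arbitrary. We call the resulting order of the triples the \emph{schedule}.

Fix one of the three lists, and define two sequences of its kept items for each $h$:
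\begin{itemize}
\item $Y_h$ consists of the kept items of level $h$ that belong to bundled triples. It is sorted by decreasing cell, and within a cell by the schedule. These items come from triples of level $h$ or $h+1$.
\item $X_h$ consists of the kept items that belong to leftover triples of level $h$. It is sorted by the schedule. These items have level $h$ or $h-1$.
\end{itemize}
The \emph{new order} of the kept items of the list is the concatenation
\[\dots,\ Y_{h+1},\ X_{h+1},\ Y_h,\ X_h,\ Y_{h-1},\ X_{h-1},\ \dots\]
Their \emph{old order} is their order in the list. For every list and every $r$, let $\pi$ map the $r$th item in the new order to the $r$th item in the old order.

\begin{lemma}
\label{lem:shuffle}
This permutation $\pi$ is a shuffle, and $\cost(\pi)\le(1+17\delta^2)\OPT$.
\end{lemma}

\begin{proof}
The old order is sorted by decreasing level. The new order would be too if each $X_h$ were sorted internally by decreasing level. Hence $\pi$ maps $Y_h$ into level $h$, and $X_h$ into levels $h$ and $h-1$. So $\pi$ is a shuffle.

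Fix a list and a level $h$, and let $e$ be the number of kept items of this list and level that belong to leftover triples. Consider a cell of level $h$ that contains $y$ items of $Y_h$. Let $P$ count the kept items of the list in higher levels, together with the items of $Y_h$ in higher cells. In the new order, our $y$ items occupy the positions $(P+e_1,P+e_1+y]$ for some $0\le e_1\le e$. In the old order, the positions of the cell include $(P+e_2,P+e_2+y]$ for some $0\le e_2\le e$. So at most $|e_1-e_2|\le e$ of the $y$ items are displaced.

Thus at most $We$ items of $Y_h$ are displaced. By \eqref{eq:comparable}, their total value of $\kappa$ is at most $WQ^4$ times that of the $e$ leftover items. We sum over all lists and levels, noting that a leftover triple has two kept items. By \eqref{eq:leftover} and the choice of $K$,
\[2Q^4\sum_{k\text{ exceptional}}\kappa_k\le2Q^4(1+2WQ^4)\frac{18W^3Q^4}{K}\OPT\le\frac{108W^4Q^{12}}{K}\OPT\le\delta^2\OPT.\]
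Now apply Lemma~\ref{lem:second}.
\end{proof}

\begin{lemma}
\label{lem:path}
The graph built by the algorithm has a path of weight at most $\cost(\pi)$ from $(0,\emptyset,\emptyset)$ to a vertex whose first component is $n$.
\end{lemma}

\begin{proof}
In the partial assignment defined by $\pi$, replace the $r$th farthest kept camera on each side by the $r$th farthest of all cameras on that side, for every $r$. No distance decreases, so the cost does not increase. In terms of the original triples, the item in position $r$ of the new order has now been replaced by the $r$th item of its full list.

In the list of targets the new order is the schedule. The groups therefore receive successive intervals of $t_1,\dots,t_n$. On each side, the kept cameras of a group, if there are any, number one per triple. They are consecutive in the new order and appear in the order of the schedule. So each group is served in the way that an arc prescribes, and it remains to check that the sets involved are moves.

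Fix a side and a group of level $h$. Let $S$ be the set of positions in the new order that belong to earlier groups, and let $I$ be the interval that belongs to this group. Let $p$ and $p'$ be the numbers of items that precede $Y_h$ and $Y_{h-1}$, respectively.

All items before $Y_h$ belong to triples of level greater than $h$, so $(0,p]\subseteq S$. All items after $Y_{h-1}$ belong to triples of level less than $h$, so their positions are outside $S\cup I$. From each of the at most $2W$ cells of $Y_h$ and $Y_{h-1}$, the set $S$ takes an initial segment made of whole bundles. It takes either all of $X_h$ or none of it. Hence $S$ is a union of at most $2W+2$ intervals.

The sequence $Y_h$ is a concatenation, in some order, of at most $K$ bundles of size $g_{h+1}$ and at most $K$ bundles of size $g_h$. The same holds for $Y_{h-1}$ with sizes $g_h$ and $g_{h-1}$. The sequence $X_h$ starts where $Y_h$ ends, and it ends at $p'$. So all endpoints of $I$ and of the intervals of $S$ lie in the grid given by $p,p',g_{h+1},g_h,g_{h-1}$, and $(S,I)$ is a move.
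\end{proof}

Since $17\delta^2\le\eps$, Lemmas~\ref{lem:shuffle} and~\ref{lem:path} give the following result.

\begin{theorem}
\label{thm:ratios}
There is a deterministic algorithm that, given an instance of MINSUMOFRATIOS and $0<\eps\le1/2$, finds an assignment of cost at most $(1+\eps)\OPT$. It uses $2^{O(\eps^{-1/2}\log^2(1/\eps))}n^6$ arithmetic operations on rationals of polynomial length.
\end{theorem}

\section{Hardness of Minimizing the Sum of Ratios}
\label{sec:hard}

We reduce from a gap version of Numerical Matching with Target Sums~\cite{gj79} in which the integers have nearly linear magnitude. The appendix proves the following lemma. Implicit constants in this section and in the appendix may depend on $d$.

\begin{lemma}
\label{lem:numeric}
Fix an integer $d\ge2$. From a 3CNF formula with $m$ clauses one can compute in polynomial time an integer $s\le m(\log m)^{O(1)}$ and three lists $(a_i)$, $(b_i)$, $(f_i)$ of $n=O(s)$ positive integers each, with the following properties.
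\begin{enumerate}
\item All the integers are at most $N=O(s^{1+6/d})$, and $\sum_ia_i+\sum_ib_i=\sum_if_i$.
\item If the formula is satisfiable, the lists can be partitioned into $n$ triples $(a_i,b_j,f_k)$ with $a_i+b_j=f_k$.
\item Otherwise, every partition into $n$ triples $(a_i,b_j,f_k)$ has $\Omega(s)$ triples with $a_i+b_j\ne f_k$.
\end{enumerate}
\end{lemma}

\paragraph{The Reduction.}
Place cameras at $-a_i$ and $b_i$ for $1\le i\le n$, allowing them to coincide for the moment. Place target $t_k$ at $(k,f_k^2)$. Let $F=\sum_kf_k\le nN$. In any split assignment, the baselines $B_k$ are integers of size at most $2N$ that sum to $F$. The cost is
\[\sum_k\frac{f_k^2}{B_k}=\sum_k\Bigl(2f_k-B_k+\frac{(f_k-B_k)^2}{B_k}\Bigr)=F+\sum_k\frac{(f_k-B_k)^2}{B_k}.\]
If the formula is satisfiable, some split assignment costs $F$. Otherwise every split assignment costs $F+\Omega(s/N)$. This is at least $(1+4\eps)F$ for a suitable $\eps\le1/2$ whose reciprocal is an integer of size $O(N^2)$.

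To separate the cameras, add $i\eps/n$ to both $a_i$ and $b_i$. Every baseline grows by a factor between $1$ and $1+\eps$. By Lemma~\ref{lem:split}, the new instance has $\OPT\le F$ if the formula is satisfiable, and
\[\OPT\ge\frac{1+4\eps}{1+\eps}F>(1+\eps)F\]
otherwise. Scaling the plane by $n/\eps$ preserves all aspect ratios and turns the coordinates into integers bounded by a polynomial in $m$.

\paragraph{Consequences.}
A $(1+\eps)$-approximation on this instance decides the formula, and $1/\eps=O(s^{2+12/d})$. Taking $d=2$ proves strong NP-hardness and shows that an FPTAS would imply P${}={}$NP.

Now let $0<\eta<1/2$, and suppose that a $(1+\eps)$-approximation can be found in time $L^{O(\eps^{-1/2+\eta})}$ on inputs of length $L$. Then the formula can be decided in time polynomial in $m$ plus
\[2^{O(s^{(1+6/d)(1-2\eta)}\log m)}.\]
Choose $d$ so large that $(1+6/d)(1-2\eta)<1$. Since $s\le m(\log m)^{O(1)}$, the total time is $2^{O(m^\gamma)}$ for some $\gamma<1$.

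\begin{theorem}
\label{thm:hard}
MINSUMOFRATIOS is strongly NP-hard, and it has no FPTAS unless $\mathrm{P}=\mathrm{NP}$. Moreover, suppose that for some constant $0<\eta<1/2$ it has a deterministic approximation scheme that runs in time $2^{O(\eps^{-1/2+\eta})}L^{O(1)}$, or even $L^{O(\eps^{-1/2+\eta})}$, on inputs of length $L$. Then 3SAT with $m$ clauses can be decided in time $2^{O(m^\gamma)}$ for some constant $\gamma<1$.
\end{theorem}

\appendix

\section{Proof of Lemma~\ref{lem:numeric}}

We use the PCP theorem with quasi-linear length of Dinur~\cite{d07}, which builds on \cite{bs08}, followed by the linear-size degree reduction of \cite{py91}. Together they give constants $\alpha>0$ and $D\ge4$ and a polynomial-time map with the following properties. It takes a 3CNF formula with $m$ clauses to a formula $\psi$ with $s\le m(\log m)^{O(1)}$ clauses. Each clause of $\psi$ has between one and three literals, and each variable occurs in between one and $D$ clauses. If the original formula is satisfiable, so is $\psi$. Otherwise every truth assignment violates at least $\alpha s$ clauses of $\psi$.

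\paragraph{Step 1: exact cover.}
Create an element for each clause $C$ of $\psi$, and one for each pair $(v,C)$ in which $v$ is a variable of $C$. For each variable $v$, create the set of all pairs $(v,C)$. For each clause $C$ and each assignment $\beta$ to its variables that satisfies it, create the set
\[\{C\}\cup\{(v,C):\beta(v)=\text{false}\}.\]
There are $O(s)$ sets and elements. Each set has between $1$ and $D$ elements, and each element lies in between $1$ and $8$ sets.

A satisfying assignment gives an exact cover: choose the sets of the true variables and, for each clause, the set of the induced $\beta$. Conversely, given any subfamily, make a variable true exactly when its set is chosen. If $C$ and all the pairs $(v,C)$ are covered exactly once, this truth assignment agrees with the one $\beta$ chosen for $C$, and so it satisfies $C$. In the unsatisfiable case, therefore, every subfamily leaves at least $\alpha s$ elements that are not covered exactly once.

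\paragraph{Step 2: a graph with small numbers.}
We build a graph $\Gamma$. Each vertex has a \emph{stock}, which is a multiset of integers whose size is the degree of the vertex. Each edge has two \emph{settings}, off and on, and a setting specifies one number at each end.
\begin{itemize}
\item A set $S=\{e_1,\dots,e_k\}$ is a vertex with stock $\{0,1,\dots,k\}$.
\item An element that lies in $g$ sets is a vertex whose stock has one $1$ and $g-1$ zeros.
\item There is an edge from $S$ to each $e_j$, with settings $(j,0)$ for off and $(j-1,1)$ for on.
\item We add a mirror copy of all of the above, with every number negated. We join each set vertex $S$ to its mirror by an edge with settings $(0,0)$ for off and $(|S|,-|S|)$ for on.
\end{itemize}
The graph $\Gamma$ has bounded degree and is bipartite. Its left side consists of the sets and the mirrored elements. Both settings of an edge have the same sum, which we call the \emph{demand} of the edge.

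Consider an edge with settings $(p_0,r_0)$ and $(p_1,r_1)$, now written with the left end first. Replace it by a path $w_0,w_1,\dots,w_{2d-1}$ that starts at the left end. Every edge of the path inherits the demand. An interior vertex $w_j$ has stock $\{r_0,r_1\}$ if $j$ is odd and $\{p_0,p_1\}$ if $j$ is even. We say that $w_j$ lies in \emph{layer} $j$. Doing this for every edge gives a graph $\Gamma'$ with $n=O(s)$ edges.

Suppose that every edge of such a path receives one number from the stock of each of its ends, that no member of a stock is used twice, and that all demands on the path are met. If $w_1$ gives $r_i$ to the first edge, then $w_0$ gives it $p_i$. The second edge then receives $r_{1-i}$ and $p_{1-i}$, the third receives $p_i$ and $r_i$, and so on. Hence the two ends of the path supply $(p_i,r_i)$, which is one of the two settings. Conversely, either setting can be extended along the path in this way.

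By the mirror symmetry, the stocks of $\Gamma$ sum to zero, and so do its demands. A path that replaces an edge of demand $\sigma$ has total demand $(2d-1)\sigma$ and total interior stock $(2d-2)\sigma$. So the total stock and the total demand of $\Gamma'$ are also both zero.

\paragraph{Step 3: addresses.}
Let $q\ge2$ be the least integer such that $q^d$ is at least the number of vertices of $\Gamma$. Then $q^d=O(s)$. Give the vertices of $\Gamma$ distinct \emph{addresses} in $\{0,\dots,q-1\}^d$.

We recall the routing of Bene\v{s}~\cite{b65}. Let $(\nu_1,\dots,\nu_{2d-1})=(1,2,\dots,d,\dots,2,1)$. Every permutation of $\{0,\dots,q-1\}^d$ can be decomposed in polynomial time into $2d-1$ successive permutations, of which the $j$th changes only coordinate $\nu_j$. To see this, form a bipartite multigraph with one edge for each point, joining its last $d-1$ coordinates to the last $d-1$ coordinates of its image. This multigraph is $q$-regular, so it has a proper edge coloring with $q$ colors. The first permutation overwrites coordinate $1$ by the color. We then recurse within each color on the other coordinates, and the last permutation writes the final value of coordinate $1$.

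Partition the edges of $\Gamma$ into $O(1)$ matchings, numbered from $1$. For each matching, extend the map from the addresses of its left ends to those of its right ends to a permutation, and decompose it as above. On the path of an edge in this matching, give $w_j$ the address reached from that of $w_0$ after $j$ steps.

The \emph{class} of an interior vertex is the number of its matching, and the class of a vertex of $\Gamma$ is $0$. A vertex of $\Gamma'$ is determined by its layer, class and address. The addresses at the ends of an edge between layers $j-1$ and $j$ agree outside coordinate $\nu_j$.

The \emph{tag} of a vertex in layer $j$ records its layer, its class, and coordinates $\nu_j$ and $\nu_{j+1}$ of its address, whichever of these are defined. We encode tags as nonnegative integers of size $O(q^2)$.

\paragraph{Step 4: the integers.}
Choose a constant integer $A$ that exceeds the absolute value of every stock number. For each vertex with tag $\tau$ and address $y$, and each member $p$ of its stock, create the vector
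\[(\tau,\,0,\,y,\,\|y\|^2,\,p+A)\ \text{ if the layer is even},\qquad(0,\,\tau,\,y,\,\|y\|^2,\,p+A)\ \text{ if the layer is odd}.\]
Here $\|\cdot\|$ is the Euclidean norm. For each edge $ww'$ of $\Gamma'$ with $w$ in an even layer, create the vector
\[(\tau,\ \tau',\ y+y',\ \|y\|^2+\|y'\|^2,\ \sigma+2A),\]
where $\tau,\tau'$ and $y,y'$ are the tags and addresses of $w,w'$, and $\sigma$ is the demand. There are $n$ vectors of each of the three kinds.

We claim that if a vector of an even vertex $v$ and a vector of an odd vertex $v'$ sum to the vector of $ww'$, then $v=w$ and $v'=w'$. Let $\hat y,\hat y'$ be the addresses of $v,v'$. Let $ww'$ join layers $j-1$ and $j$, in either order, and put $\nu=\nu_j$. The first two entries show that $v$ has the tag of $w$ and that $v'$ has the tag of $w'$. So the layers and classes agree, and $\hat y_\nu=y_\nu$ and $\hat y'_\nu=y'_\nu$. The next entries and the parallelogram law give
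\[\|\hat y-\hat y'\|^2=\|y-y'\|^2=(y_\nu-y'_\nu)^2=(\hat y_\nu-\hat y'_\nu)^2.\]
Thus $\hat y$ and $\hat y'$ agree outside coordinate $\nu$, and $\hat y-\hat y'=y-y'$. Since also $\hat y+\hat y'=y+y'$, we get $\hat y=y$ and $\hat y'=y'$. This proves the claim. The last entry shows in addition that the two stock numbers meet the demand.

All entries are nonnegative and the last entry is positive. Read the vectors as integers in a mixed radix, where the radix of each position exceeds twice the largest entry in that position. Adding two of these integers causes no carries. The even vertices, the odd vertices and the edges give the lists $(a_i)$, $(b_i)$ and $(f_i)$, respectively. All the integers are at most
\[N=O(q^2\cdot q^2\cdot q^d\cdot q^2)=O(s^{1+6/d}).\]
Each vertex has as many stock numbers as incident edges, and the total stock equals the total demand. Hence $\sum a_i+\sum b_i=\sum f_i$, which proves property~1.

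\paragraph{The satisfiable case.}
Take an exact cover. Put all paths at a set $S$ and at its mirror in the on setting if $S$ is in the cover, and in the off setting otherwise. In either case $S$ supplies each of $0,\dots,|S|$ once. Every element supplies exactly one $1$, and the mirrored vertices behave symmetrically. So every stock is used exactly and every demand is met. This proves property~2.

\paragraph{The unsatisfiable case.}
Take any partition into triples. Call an edge of $\Gamma'$ \emph{good} if the triple that contains its integer satisfies $a_i+b_j=f_k$. By the claim, a good edge receives numbers from the stocks of its own two ends, and they meet its demand. Call a set $S$ \emph{intact} if all edges of all paths at its unmirrored vertex are good. By Step~2, each path at an intact set is in one of its two settings.

All paths at an intact set $S=\{e_1,\dots,e_k\}$ are in the same setting, because $S$ supplies each of $0,\dots,k$ once. Indeed, if the path to the mirror takes $0$, then the path to $e_1$ must take $1$, the path to $e_2$ must take $2$, and so on. If the path to the mirror takes $k$, then the path to $e_k$ must take $k-1$, and so on downwards.

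Choose the intact sets whose paths are on. If all sets that contain an element $e$ are intact, then all edges at $e$ are good, and exactly one of them receives the number $1$ from $e$. So $e$ is covered exactly once. An edge that is not good prevents at most one set from being intact, and that set has at most $D$ elements. By Step~1, at least $\alpha s/D$ edges are not good. This proves property~3. \qed

\end{document}
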